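\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[square]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)}}
\numberwithin{equation}{section}

\DeclarePairedDelimiterX\dual[2]{\langle}{\rangle}{#1,#2}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand\R{\mathbb{R}}
\newcommand\FF{\mathcal{F}}
\newcommand\dd{\,\mathrm{d}}
\DeclareMathOperator\interior{int}
\DeclareMathOperator\conv{conv}
\DeclareMathOperator\dom{dom}
\DeclareMathOperator\dist{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Sharp interpolation inequalities for convex functions whose derivative has a nonconvex range}
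\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convex function with $L$-Lipschitz derivative on an open and convex subset of $\R^n$
is known to satisfy the interpolation inequality if the range of its derivative is convex.
We study how far this hypothesis can be weakened.
If the range is a union of $k$ convex sets, the inequality holds with $kL$ in place of $L$.
The factor $k$ is optimal for every range obtained from a bounded, open and convex set
by removing, at an interior point, a cone with $k$ linearly independent facet normals, $2\le k<n$.
For an orthant, the optimal factor is $n-1$, and for a planar sector of angle $\alpha<\pi$ it is $\max\{1,1-\cos\alpha\}$.
Thus, an L-shaped range enforces the inequality without any loss.
In contrast, a nonconvex bounded range which is star-shaped with respect to a ball never does so
if it is of class $C^2$, or if it is piecewise $C^2$ and $n\ge3$.
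\end{abstract}

\noindent\textbf{Keywords:} Baillon--Haddad theorem, interpolation inequality, range of the derivative

\noindent\textbf{MSC:} 26B25, 47H05, 52A30, 52A41

\section{Introduction}

Let $O$ be an open and convex subset of a real Hilbert space and let $f\colon O\to\R$
be convex with $L$-Lipschitz derivative.
If $O$ is the whole space, we have the \emph{interpolation inequality}
\begin{equation}\label{eq:interpolation}
	D_f(y,x):=f(y)-f(x)-\dual{f'(x)}{y-x}\ge\frac1{2L}\norm{f'(y)-f'(x)}^2
\end{equation}
for all $x,y\in O$. Its symmetrization
\begin{equation}\label{eq:cocoercive}
	\dual{f'(y)-f'(x)}{y-x}\ge\frac1L\norm{f'(y)-f'(x)}^2
\end{equation}
is the theorem of \citep{BH}.
For general $O$, the two inequalities behave differently.
Inequality \eqref{eq:cocoercive} stays valid, see \citep{PV} and \citep[Theorem~2.5]{WW},
whereas the example in \citep[Section~2]{Drori} violates \eqref{eq:interpolation} by a factor of about $1.03$.
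In \citep[Lemma~3.3]{WW}, this failure is traced back to the range $f'(O)$:
if the range is convex, then \eqref{eq:interpolation} holds.
We are not aware of any result which says what a given nonconvex range implies.

For $R\subset\R^n$, let $\FF(R)$ be the set of all convex functions $f$ on arbitrary open and convex sets $O\subset\R^n$
such that $f'$ is $1$-Lipschitz and $f'(O)=R$.
The choice $L=1$ is no restriction, since $Lf(\cdot/L)$ has the same range as $f$.
We set
\[
	\kappa(R):=\inf\bigl\{\kappa>0 \bigm| \norm{f'(y)-f'(x)}^2\le2\kappa D_f(y,x)\text{ for all }f\in\FF(R)\text{ and all }x,y\bigr\}.
\]
This number is invariant under similarities of $R$, and the cited lemma gives $\kappa(R)\le1$ for convex $R$.
By the extension theorem of \citep{AM,ALM},
it is also the smallest factor by which $L$ has to be enlarged
in order to extend every function with range $R$ to a convex function on $\R^n$.

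In Section~\ref{sec:upper}, we prove upper bounds for nonconvex ranges.
In particular, \eqref{eq:interpolation} holds for every function whose range is the L-shaped domain.
Lower bounds require functions with a convex domain and an exactly prescribed range,
which we construct in Section~\ref{sec:construction}.
In Section~\ref{sec:exact}, we compute $\kappa$ for convex sets with a polyhedral notch
having fewer than $n$ facets, with a notch in the form of an orthant, and with any planar notch (Theorem~\ref{thm:exact}).
We then show that, for bounded ranges which are star-shaped with respect to a ball,
$\kappa(R)\le1$ implies convexity if $R$ is of class $C^2$, or piecewise $C^2$ with $n\ge3$ (Theorem~\ref{thm:converse}).

\section{Upper bounds for nonconvex ranges}\label{sec:upper}

We first recall the result to be improved.

\begin{lemma}[{\citealp[Lemma~3.3]{WW}}]\label{lem:WW}
	Let $O$ be an open and convex subset of a Banach space and let $f\colon O\to\R$ be convex,
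	lower semicontinuous and G\^ateaux differentiable, such that \eqref{eq:cocoercive} holds on $O$.
	Then \eqref{eq:interpolation} holds for all $x,y\in O$ with $[f'(x),f'(y)]\subset f'(O)$.
\end{lemma}

We will apply such estimates along chains of points.
Given points $x_t$ and functionals $w_t$, the quantities $E(t,s):=f(x_t)-f(x_s)-\dual{w_s}{x_t-x_s}$ satisfy
\begin{equation}\label{eq:three_points}
	E(t,r)=E(t,s)+E(s,r)+\dual{w_s-w_r}{x_t-x_s}.
\end{equation}
The chains come from the following observation.

\begin{lemma}\label{lem:chain}
	Let $[a,b]$, $a<b$, be the union of closed sets $T_1,\dots,T_k$.
	Then there are $a=t_0<\dots<t_m=b$ and pairwise distinct indices $i_1,\dots,i_m$ with $t_{j-1},t_j\in T_{i_j}$ for all $j$.
\end{lemma}
\begin{proof}
	If $t_{j-1}<b$, some $T_{i_j}$ contains a sequence decreasing strictly to $t_{j-1}$, hence also $t_{j-1}$.
	Set $t_j:=\max T_{i_j}$. The index $i_j$ cannot be selected again, so the process reaches $b$.
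\end{proof}

\begin{theorem}\label{thm:union}
	Let $f$ be as in Lemma~\ref{lem:WW} and let $f'(O)$ be the union of $k$ convex sets $R_1,\dots,R_k$. Then
	\[
		D_f(y,x)\ge\frac1{2kL}\norm{f'(y)-f'(x)}^2\qquad\forall x,y\in O.
	\]
\end{theorem}
\begin{proof}
	Set $x_t:=x+t(y-x)$ and $w_t:=f'(x_t)$, and let $T_i$ be the closure of $\{t\in[0,1]\mid w_t\in R_i\}$.
	Since $f'$ is Lipschitz by \eqref{eq:cocoercive}, Lemma~\ref{lem:WW} and continuity give
	$E(t,s)\ge\frac1{2L}\norm{w_t-w_s}^2$ for $s,t\in T_i$.
	For $r<s<t$, the last term in \eqref{eq:three_points} is nonnegative by monotonicity.
	With the points from Lemma~\ref{lem:chain}, we get
	\[
		E(1,0)\ge\frac1{2L}\sum_{j=1}^m\norm{w_{t_j}-w_{t_{j-1}}}^2\ge\frac1{2mL}\norm{w_1-w_0}^2,
	\]
	and $m\le k$.
\end{proof}

From now on, we work in the Euclidean space $\R^n$, $n\ge2$,
and use standard facts of convex analysis from \citep{Rockafellar}.
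For $f\in\FF(R)$, both $f$ and $f'$ extend continuously to $\bar O$, and \eqref{eq:cocoercive} holds there with $L=1$.
We set $f:=\infty$ outside $\bar O$ and denote the convex conjugate by $u:=f^\star$. Then
\begin{equation}\label{eq:subdifferential}
	x\in\partial u(w)\quad\Leftrightarrow\quad x\in\bar O\text{ and }w-f'(x)\in N_{\bar O}(x),
\end{equation}
where $N_{\bar O}$ is the normal cone.
On $G:=\interior\conv R\subset\interior\dom u$, the subdifferential $\partial u$ is nonempty and locally bounded.

\begin{lemma}\label{lem:closure}
	Let $f\in\FF(R)$ and let $S\subset\bar R$ be convex with $S\cap G\ne\emptyset$.
	Then $D_f(y,x)\ge\frac12\norm{f'(y)-f'(x)}^2$ for all $x,y\in\bar O$ with $f'(x),f'(y)\in S$.
\end{lemma}
\begin{proof}
	By local boundedness of $\partial u$, every $w\in S\cap G$ equals $f'(x_w)$ for some $x_w\in\bar O$.
	We have $x_w\in\partial u(w)$, and $w\mapsto x_w-w$ is monotone by \eqref{eq:cocoercive}.
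	Integration along segments shows that $u-\frac12\norm\cdot^2$ is convex on $S\cap G$.
	For $a\in S\cap G$ and $w\in S$, the points $w+\varepsilon(a-w)$, $0<\varepsilon\le1$, belong to $S\cap G$,
	and their values under $u$ tend to $u(w)$ as $\varepsilon\searrow0$, see \citep[Theorem~7.5]{Rockafellar}.
	Hence, $u-\frac12\norm\cdot^2$ is convex on $S$.
	With $p:=f'(x)$, $q:=f'(y)$ and $t\in(0,1)$, this yields
	\[
		\dual y{p-q}\le\frac{u(q+t(p-q))-u(q)}t\le u(p)-u(q)-\frac{1-t}2\norm{p-q}^2.
	\]
	It remains to let $t\searrow0$ and to use the identity
	\begin{equation}\label{eq:dual_D}
		D_f(y,x)=u(p)-u(q)-\dual y{p-q},
	\end{equation}
	which follows from equality in the Fenchel--Young inequality.
\end{proof}

Let $C\subset\R^n$ be bounded, open and convex with $0\in C$,
and let $a_1,\dots,a_k$, $2\le k\le n$, be linearly independent unit vectors.
We consider the notched set
\begin{equation}\label{eq:notch}
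	R:=C\setminus K,\qquad K:=\{p\in\R^n\mid\dual{a_i}p\ge0,\ i=1,\dots,k\}.
\end{equation}
Let $\lambda_0\in[0,1]$ be the smallest eigenvalue of $\sum_ia_ia_i^\top$.
If $n=2$, then $K$ is a sector, and we denote its angle by $\alpha\in(0,\pi)$.
Theorem~\ref{thm:union} gives $\kappa(R)\le k$.
For $k=n$, one can do better by following the segment between the derivatives instead of the segment between the points.

\begin{theorem}\label{thm:notch}
	The set \eqref{eq:notch} satisfies $\kappa(R)\le k-\lambda_0$.
	If $n=2$, then $\kappa(R)\le\max\{1,1-\cos\alpha\}$.
\end{theorem}
\begin{proof}
	Let $\Lambda\ge1$ be the bound to be proved.
	Take $f\in\FF(R)$ and $x,y\in O$, and set $\Delta:=f'(y)-f'(x)$ and $w_t:=f'(x)+t\Delta$, $t\in[0,1]$.
	By Lemma~\ref{lem:WW}, we may assume that $\{t\mid w_t\in K\}=[t_-,t_+]\subset(0,1)$ is nonempty.
	Since $R$ is open, all $w_t$ lie in $G$.
	Thus, there is a bounded family $x_t\in\partial u(w_t)$ with $x_0=x$, $x_1=y$ and $f'(x_t)=w_t$ whenever $w_t\in R$.
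	For $z_t:=f'(x_t)$, we obtain from \eqref{eq:cocoercive} and \eqref{eq:subdifferential}
	\[
		\norm{z_t-z_s}^2\le\dual{z_t-z_s}{x_t-x_s}\le\dual{w_t-w_s}{x_t-x_s},
		\qquad E(t,s)\ge D_f(x_t,x_s).
	\]
	In particular, $t\mapsto z_t$ is continuous, $z_{t_\pm}=w_{t_\pm}$, and
	\begin{equation}\label{eq:cross}
		\dual{w_s-w_r}{x_t-x_s}\ge\frac{s-r}{t-s}\norm{z_t-z_s}^2\qquad\text{for }r<s<t.
	\end{equation}

	We claim that $z_t\in K$ for $t\in[t_-,t_+]$.
	This is clear if $\nu:=w_t-z_t$ vanishes.
	Otherwise, the points $z_t+s\nu$, $0<s\le1$, lie in $C$.
	None of them equals $f'(\tilde x)$ with $\tilde x\in O$, because monotonicity would give $\dual\nu{\tilde x-x_t}\ge0$,
	while $\nu\in N_{\bar O}(x_t)\setminus\{0\}$ and $\tilde x$ is an interior point.
	Hence, they lie in $K$, and the claim follows.

	As $z_t\in\bar R$, this part of the curve is covered by the closed convex sets $F_i:=\bar C\cap K\cap a_i^\perp$.
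	Each $F_i$ is contained in $\bar R$ and contains $0$, which belongs to $G$ since $k\ge2$.
	We apply Lemma~\ref{lem:chain} to $T_i:=\{t\in[t_-,t_+]\mid z_t\in F_i\}$, the chain being empty if $t_-=t_+$.
	By \eqref{eq:three_points}, \eqref{eq:cross} and Lemma~\ref{lem:closure},
	the increments $d_j:=z_{t_j}-z_{t_{j-1}}\in a_{i_j}^\perp$ satisfy
	\[
		E(t_+,t_-)\ge\frac12\sum_j\norm{d_j}^2,\qquad\sum_jd_j=(t_+-t_-)\Delta.
	\]
	Since the indices $i_j$ are distinct, we have for every unit vector $e$
	\[
		\Bigl(\sum_j\dual e{d_j}\Bigr)^2\le\sum_{i=1}^k\bigl(1-\dual e{a_i}^2\bigr)\sum_j\norm{d_j}^2\le(k-\lambda_0)\sum_j\norm{d_j}^2.
	\]
	If $n=2$ and the chain has two steps, then $z_{t_1}\in F_1\cap F_2=\{0\}$, so that
	\[
		\norm{d_1+d_2}^2=\norm{d_1}^2+\norm{d_2}^2-2\norm{d_1}\norm{d_2}\cos\alpha
		\le\max\{1,1-\cos\alpha\}\bigl(\norm{d_1}^2+\norm{d_2}^2\bigr).
	\]
	In all cases, $E(t,s)\ge(t-s)^2\norm\Delta^2/(2\Lambda)$ holds for $[s,t]=[t_-,t_+]$.
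	By Lemma~\ref{lem:closure}, it also holds for $[0,t_-]$ and $[t_+,1]$.
	For $r<s<t$ in $\{0,t_-,t_+,1\}$, the right-hand side of \eqref{eq:cross} equals $(s-r)(t-s)\norm\Delta^2$.
	Therefore, \eqref{eq:three_points} allows us to join these intervals, and $D_f(y,x)=E(1,0)\ge\norm\Delta^2/(2\Lambda)$.
\end{proof}

\section{Convex functions with a prescribed range}\label{sec:construction}

We construct the conjugate $u$ rather than $f$.
We repeatedly use that a continuous function on an open convex set is convex
if, near every point, it has an affine minorant which is exact at this point.
A convex body is a compact convex set $\Omega$ with nonempty interior, and $\sigma_\Omega$ is its support function.

\begin{lemma}\label{lem:duality}
	Let $R\subset\R^n$ be open, let $\Omega$ be a convex body and let $u\colon\R^n\to\R$ be convex. Suppose that
	\begin{enumerate}
		\item $u-\sigma_\Omega$ is bounded,
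		\item $u-\frac12\norm\cdot^2$ is convex near every point of $R$,
		\item $\partial u(p)\cap\interior\Omega=\emptyset$ for all $p\notin R$.
	\end{enumerate}
	Then the restriction $f$ of $u^\star$ to $O:=\interior\Omega$ belongs to $\FF(R)$.
	Moreover, if $x\in\partial u(p)$ and $\nu\in N_\Omega(x)\setminus\{0\}$,
	then $x\in\partial u(p+t\nu)$ and $p+t\nu\notin R$ for all $t\ge0$.
\end{lemma}
\begin{proof}
	By (i), $\dom u^\star=\Omega$.
	In the situation of the last assertion, we get $p+t\nu\in\partial u^\star(x)$ for $t\ge0$.
	Thus, $u$ is affine on this ray, which misses $R$ by (ii).
	Consequently, $\partial u(p)\subset O$ for $p\in R$.
	For $x\in O$, the set $\partial u^\star(x)$ is nonempty, convex and contained in $R$ by (iii).
	As $u$ is affine on it, it is a singleton.
	Hence, $f$ is continuously differentiable with $f'(O)=R$.
	By (ii), $f'$ is locally $1$-Lipschitz, and thus $1$-Lipschitz on the convex set $O$.
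\end{proof}

Let $R$ be bounded and open. We call a pair $(z,\nu)$ with $z\in\partial R$ and $\norm\nu=1$ \emph{admissible}
if $R$ is, near $z$, the strict subgraph of a Lipschitz function $\phi$ with vertical direction $\nu$,
and if there are a convex body $\Omega$ and a convex function $v\colon\R^n\to\R$ with Lipschitz derivative such that
\begin{enumerate}[label=\textup{(A\arabic*)}]
	\item $v-\sigma_\Omega$ is bounded and $v'(p)\in\partial\Omega$ for all $p\notin R$,
	\item $\norm{v'(p)-v'(q)}\ge c_0\norm{p-q}$ for some $c_0>0$ and all $p,q\in\partial R$,
	\item near $v'(z)$, the set $\Omega$ coincides with a half-space with outer normal $\nu$.
\end{enumerate}
We say that a nonempty, bounded and open set $R$ is a \emph{star domain} if there is an open ball $B$
with $[b,p]\subset R$ for all $b\in B$ and $p\in R$. The points of such balls are called \emph{centers}.

\begin{lemma}\label{lem:admissible}\leavevmode
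	\begin{enumerate}
		\item If $R$ is a star domain with center $a$, then $(z,(z-a)/\norm{z-a})$ is admissible for every $z\in\partial R$.
		\item If $R$ is a bounded domain of class $C^2$ and $\FF(R)$ contains a strongly convex function,
		then the points $z$ which belong to an admissible pair are dense in $\partial R$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	In both cases, $\Omega$ is the sum of a full-dimensional polytope and a small closed ball,
	so that its outer unit normal $\nu(x)$ is Lipschitz in $x\in\partial\Omega$.
	We take a strongly convex function $g$ with Lipschitz derivative and $g'(\Omega)\subset R$, and set
	$v(p):=\max_{x\in\Omega}(\dual xp-g(x))$.
	Then $v'$ is Lipschitz, and $v'(p)=x$ is equivalent to $p\in g'(x)+N_\Omega(x)$.
	This gives (A1).
	Condition (A2) follows if each ray
	\begin{equation}\label{eq:rays}
		\{g'(x)+t\nu(x)\mid t\ge0\},\qquad x\in\partial\Omega,
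	\end{equation}
	meets $\partial R$ at exactly one parameter $t$, and if this parameter is Lipschitz in $x$.

	(i): Let $R$ be star-shaped with respect to the open ball $B_{2r}(a)$.
	Then $(1-s)b+sp\in R$ for $b\in B_{2r}(a)$, $p\in\bar R$ and $s\in[0,1)$.
	We take $g:=\frac12\norm\cdot^2$ and $\Omega\subset B_r(a)$,
	where the polytope is a cube centered at $a$ with a facet normal to $z-a$.
	Suppose that $p_i=x_i+t_i\nu(x_i)\in\partial R$, $i=1,2$, with $0\le t_1<t_2$.
	Set $s:=t_1/t_2$ and define $b$ by $p_1=(1-s)b+sp_2$.
	Since $p_1\notin R$, we have $\norm{b-x_2}\ge r$, and therefore
	\[
		r\,\frac{t_2-t_1}{t_2}\le(1-s)\norm{b-x_2}=\norm{x_1-x_2+t_1(\nu(x_1)-\nu(x_2))}.
	\]
	As $R$ is bounded, this proves uniqueness and Lipschitz continuity of the parameter.
	The point $v'(z)$ is the center of a flat face of $\Omega$, which gives (A3).
	The parallel rays from this face provide the graph representation.

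	(ii): Let $g\in\FF(R)$ be strongly convex with modulus $\mu\in(0,1]$. Its domain $O$ is bounded.
	For $x\in\partial O$, a unit vector $\nu\in N_{\bar O}(x)$, $t>0$ and $\tilde x\in O$, strong monotonicity gives
	\[
		\delta:=\norm{g'(x)+t\nu-g'(\tilde x)}\ge\mu\norm{x-\tilde x}\ge\mu\norm{g'(x)-g'(\tilde x)}\ge\mu(t-\delta).
	\]
	Thus, $\dist(g'(x)+t\nu,R)\ge\mu t/2$.
	In particular, $g'(x)\in\partial R$ and $\dual\nu{n_R(g'(x))}\ge\mu/2$, where $n_R$ is the outer unit normal of $R$.

	Choose bodies $\Omega_j\subset O$ of the above form which converge to $\bar O$ in the Hausdorff distance,
	with the radii of the balls tending to zero.
	Let $x_j\in\partial\Omega_j$ have the outer normal $\nu_j$, and let $g'(x_j)+t_j\nu_j\in\partial R$ with $t_j\ge0$.
	Every accumulation point $(x,\nu,t)$ satisfies $\nu\in N_{\bar O}(x)$, and hence $t=0$.
	Consequently, for large $j$, the rays \eqref{eq:rays} of $\Omega_j$ meet $\partial R$ only transversally and in the outward direction.
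	Each of them thus meets $\partial R$ exactly once, and the parameter is Lipschitz by the implicit function theorem and compactness.
	Finally, every $z\in\partial R$ equals $g'(x)$ for some $x\in\partial O$,
	and $x$ is a limit of relative interior points of flat $(n-1)$-dimensional faces of $\Omega_j$.
	Their rays yield admissible pairs $(z_j,\nu_j)$ with $z_j\to z$.
\end{proof}

The transversality in (ii) is a version of the obliqueness
in the second boundary value problem for the Monge--Amp\`ere equation, see \citep{Urbas}.
Next, we modify $v$ inside $R$ by a maximum of paraboloids,
a device known from smooth convex interpolation, see \citep{THG}.
After a rigid motion, an admissible pair is $(0,e_n)$, and we write $p=(\hat p,p_n)\in\R^{n-1}\times\R$.

\begin{lemma}\label{lem:filling}
	Let $(0,e_n)$ be admissible for $R$.
	Then there are $u$ and $\Omega\subset\{x_n\le0\}$ as in Lemma~\ref{lem:duality} and $c\ge1$ such that
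	\[
		0\le u(p)\le c\norm p^2\quad\forall p\in\R^n,\qquad u(p)\ge\tfrac12\norm p^2\quad\forall p\in\bar R.
	\]
	Moreover, $u$ is differentiable at all $p\notin R$, and $\partial_nu(p)=0$ for $p\in\partial R$ near $0$.
	In particular, $\FF(R)\ne\emptyset$.
\end{lemma}
\begin{proof}
	Inequality \eqref{eq:interpolation} holds for $v$, which is defined on all of $\R^n$.
	In view of (A2), we may scale $v$ and $\Omega$ so that $D_v(p,q)\ge\norm{p-q}^2$ for $p,q\in\partial R$.
	Subtracting an affine function and translating $\Omega$, we also achieve $v(0)=0$ and $v'(0)=0$. Set
	\[
		U(p):=\max_{q\in\partial R}\Bigl(v(q)+\dual{v'(q)}{p-q}+\frac12\norm{p-q}^2\Bigr).
	\]
	Then $U-\frac12\norm\cdot^2$ is convex and nonnegative.
	For $p\in\partial R$, the only maximizer is $q=p$.
	Thus, $U(p)=v(p)$, and $U$ is differentiable at $p$ with $U'(p)=v'(p)$.
	Define $u:=U$ on $R$ and $u:=v$ elsewhere.
	This function is continuous and locally convex off $\partial R$,
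	and at points of $\partial R$ it is supported by the common tangent plane of $U$ and $v$.
	Hence, $u$ is convex, and it satisfies the assumptions of Lemma~\ref{lem:duality} by (A1).
	If $M$ is the Lipschitz constant of $v'$, the expression under the maximum equals
	\[
		-D_v(0,q)+\dual{v'(q)}p+\tfrac12\norm{p-q}^2\le-\tfrac12\norm q^2+(M+1)\norm p\norm q+\tfrac12\norm p^2.
	\]
	Together with $0\le v\le\frac M2\norm\cdot^2$, this proves the bounds on $u$.
	The assertions on $\Omega$ and $\partial_nu$ follow from (A1), (A3) and the continuity of $v'$.
\end{proof}

We now replace $u$ near the origin by a function which has almost the least possible curvature along one curve in $\partial R$.
If $\phi+A\norm\cdot^2$ is convex, we write $\partial\phi(\xi):=\partial(\phi+A\norm\cdot^2)(\xi)-2A\xi$.

\begin{theorem}\label{thm:lower}
	Let $(0,e_n)$ be admissible for $R$, with graph function $\phi$.
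	Let $e\in\R^{n-1}$ be a unit vector and let $Q$ be the orthogonal projection of $\R^{n-1}$ onto $e^\perp$.
	Suppose that, for some $A\ge0$,
	\begin{enumerate}
		\item $\phi+A\norm{Q\,\cdot}^2$ is convex near $0$ and $\psi:=\phi$, or
		\item $\phi+A\norm\cdot^2$ is convex near $0$ and $\psi:=\phi'(0;\cdot)$ is the directional derivative.
	\end{enumerate}
	Then, for every segment $[\xi,\xi+\ell e]$, $\ell>0$, in a sufficiently small neighborhood of $0$,
	the function $\gamma(s):=\psi(\xi+se)$ satisfies
	\begin{equation}\label{eq:lower}
		\kappa(R)\ge\frac{\ell^2+(\gamma(\ell)-\gamma(0))^2}{2\int_0^\ell(\ell-s)(1+\gamma'(s)^2)\dd s}.
	\end{equation}
	In case (ii), this holds for all such segments in $\R^{n-1}$.
\end{theorem}
\begin{proof}
	We may assume $e=e_1$ and $\kappa(R)<\infty$. Let $u$, $\Omega$ and $c$ be given by Lemma~\ref{lem:filling}.

	\emph{Step 1: Gluing.}
	Choose small $\eta,\rho>0$ with $\rho\operatorname{Lip}(\phi)<\eta$ and set $Z:=\{p\mid\norm{\hat p}\le\rho,\ p_n\ge-\eta\}$.
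	By the last part of Lemma~\ref{lem:duality}, the upward rays starting on the graph of $\phi$ in $Z$ miss $R$, and $u$ is constant on each of them.
	Consequently,
	\[
		R\cap Z=\{p\in Z\mid p_n<\phi(\hat p)\},\qquad u\ge2\delta\text{ on }\partial Z,\qquad\text{where }\delta:=\tfrac14\min\{\rho,\eta\}^2.
	\]
	We call a bounded, continuous and convex function $w\colon Z\to[0,\infty)$ a \emph{model}
	if $w-\frac12\norm\cdot^2$ is convex near every point of $R\cap\interior Z$
	and $w$ is differentiable with $\partial_nw=0$ at every point of $(\interior Z)\setminus R$.
	We claim that every model satisfies
	\begin{equation}\label{eq:model}
		\norm{p-q}^2\le2\kappa(R)D_w(p,q)\qquad\forall p,q\in\partial R\text{ with }\norm p^2,\norm q^2<\delta/c.
	\end{equation}
	Take $N\ge1$ with $N\delta>\sup w$, and define
	\[
		\tilde u:=\max\{N(u-\delta),w\}\text{ on }Z,\qquad\tilde u:=N(u-\delta)\text{ elsewhere}.
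	\]
	Near $\partial Z$, we have $\tilde u=N(u-\delta)$, so $\tilde u$ is convex.
	It satisfies (i) and (ii) of Lemma~\ref{lem:duality} with the body $N\Omega$.
	Condition (iii) is inherited from $u$ outside $\interior Z$.
	On $(\interior Z)\setminus R$, it holds because $\partial_nu=\partial_nw=0$, so that all subgradients of $\tilde u$ lie in $\{x_n=0\}$.
	Thus, $\tilde u^\star$ yields a function in $\FF(R)$.
	Near the points $p,q$ in \eqref{eq:model}, we have $u<\delta$ and $\tilde u=w$.
	We apply the definition of $\kappa(R)$ and \eqref{eq:dual_D} at $p-te_n,q-te_n\in R$ and let $t\searrow0$.
	Since $w$ is differentiable at $q$, this gives \eqref{eq:model}.

	\emph{Step 2: A model in case (i).}
	On the ball $\{\norm{\hat p}\le\rho\}$, the function
	$\Theta(\hat p):=1+\max\{\zeta_1^2\mid\zeta\in\partial\psi(\hat p)\}$ is bounded and upper semicontinuous.
	Let $\beta>\Theta$ be smooth and set
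	\[
		b(\hat p):=\int_0^{p_1}(p_1-s)\,\beta(se_1+Q\hat p)\dd s\ge0.
	\]
	For sufficiently large $\lambda>0$, we have
	\begin{equation}\label{eq:positive}
		\tfrac12\dual{b''(\hat p)\hat h}{\hat h}+\lambda\norm{Q\hat h}^2+\lambda\bigl(\dual\zeta{\hat h}-h_n\bigr)^2>\tfrac12\norm h^2
	\end{equation}
	whenever $\norm{\hat p}\le\rho$, $\zeta\in\partial\psi(\hat p)$ and $\norm h=1$.
	Indeed, these triples form a compact set, and where both terms containing $\lambda$ vanish,
	the inequality reads $\beta(\hat p)h_1^2>(1+\zeta_1^2)h_1^2$ with $h_1\ne0$.
	With $d(p):=\phi(\hat p)-p_n\le2\eta$, we define
	\[
		w(p):=b(\hat p)+\lambda(1+4\eta A)\norm{Q\hat p}^2+\lambda\max\{d(p),0\}^2,\qquad p\in Z.
	\]
	Let $p\in\interior Z$, $\zeta\in\partial\phi(\hat p)$ and $m(h):=\dual\zeta{\hat h}-h_n$.
	If $d(p)>0$, then $d(p+h)\ge d(p)+m(h)-A\norm{Q\hat h}^2>0$ for small $h$, and hence
	\begin{equation}\label{eq:expansion}
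		d(p+h)^2\ge d(p)^2+2d(p)m(h)+m(h)^2-4\eta A\norm{Q\hat h}^2+o(\norm h^2).
	\end{equation}
	By \eqref{eq:positive}, the function $w-\frac12\norm\cdot^2$, and thus also $w$, has a local affine minorant which is exact at $p$.
	Now let $d(p)\le0$. The last term of $w$ is nonnegative and vanishes to second order at $p$.
	The sum of the other two terms is smooth and independent of $p_n$, and it is convex by \eqref{eq:positive} with $h_n=\dual\zeta{\hat h}$.
	Hence, $w$ is differentiable at $p$, with $\partial_nw(p)=0$, and it is supported by its tangent plane.
	Altogether, $w$ is a model.

	For the points $q$ and $p$ of the graph above $\xi$ and $\xi+\ell e_1$, respectively, we find
	\begin{equation}\label{eq:D_model}
		D_w(p,q)=\int_0^\ell(\ell-s)\,\beta(\xi+se_1)\dd s.
	\end{equation}
	By upper semicontinuity, $\Theta$ is the pointwise limit of a uniformly bounded sequence of smooth functions $\beta>\Theta$.
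	Moreover, $\Theta(\xi+se_1)=1+\gamma'(s)^2$ wherever $\gamma$ is differentiable.
	Thus, \eqref{eq:model} and dominated convergence give \eqref{eq:lower}.

	\emph{Step 3: Case (ii).}
	For $\varepsilon\in(0,1)$, Step~1 applies to $R/\varepsilon$, $u(\varepsilon\,\cdot)/\varepsilon^2$ and
	$\phi_\varepsilon:=\phi(\varepsilon\,\cdot)/\varepsilon$ with the same $Z$, $\delta$ and $c$,
	and $\kappa(R/\varepsilon)=\kappa(R)$.
	The convex functions $\phi_\varepsilon+\varepsilon A\norm\cdot^2$ converge locally uniformly to $\psi$ as $\varepsilon\searrow0$.
	Choose $\beta$, $b$ and $\lambda$ for $\psi$ as in Step~2, and set
	\[
		w(p):=b(\hat p)+\lambda\norm{Q\hat p}^2+\lambda\max\{\phi_\varepsilon(\hat p)-p_n,0\}^2.
	\]
	The pairs $(\hat p,\zeta)$ with $\norm{\hat p}\le\rho$ and $\zeta\in\partial\phi_\varepsilon(\hat p)$ are bounded
	and accumulate only on the graph of $\partial\psi$.
	For small $\varepsilon$, they therefore satisfy \eqref{eq:positive} with a positive margin independent of $\varepsilon$.
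	The negative term in \eqref{eq:expansion} becomes $-4\eta\varepsilon A\norm{\hat h}^2$ and is absorbed by this margin.
	Hence, $w$ is a model for $R/\varepsilon$, and \eqref{eq:D_model} holds.
	We let first $\varepsilon\searrow0$ and then $\beta\to\Theta$ to obtain \eqref{eq:lower}.
	Since $\psi$ is positively homogeneous, scaling the segment does not change the right-hand side.
\end{proof}

We record two evaluations of \eqref{eq:lower}.
If $\gamma'$ is positive, nondecreasing and not constant on $(0,\ell)$, then
\begin{equation}\label{eq:strict}
	2\int_0^\ell(\ell-s)\gamma'(s)^2\dd s<2\int_0^\ell\!\int_s^\ell\gamma'(s)\gamma'(t)\dd t\dd s=(\gamma(\ell)-\gamma(0))^2,
\end{equation}
and thus $\kappa(R)>1$.
If the graph of $\gamma$ is a polygonal path from $q$ to $p$
whose consecutive edges have lengths $s_i$ and horizontal lengths $\ell_i$, then \eqref{eq:lower} reads
\begin{equation}\label{eq:polygon}
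	\kappa(R)\ge\frac{\norm{p-q}^2}{\sum_is_i^2\bigl(1+2\sum_{j>i}\ell_j/\ell_i\bigr)}.
\end{equation}

\section{Exact constants and limitations}\label{sec:exact}

We first combine both bounds for notched sets.

\begin{theorem}\label{thm:exact}
	Let $R=C\setminus K$ be given by \eqref{eq:notch}. Then $\FF(R)\ne\emptyset$, and the following hold.
	\begin{enumerate}
		\item If $k<n$, then $\kappa(R)=k$.
		\item If $k=n$, then $n-1\le\kappa(R)\le n-\lambda_0<n$. In particular, $\kappa(R)=n-1$ if $K$ is an orthant.
		\item If $n=2$, then $\kappa(R)=\max\{1,1-\cos\alpha\}$.
	\end{enumerate}
\end{theorem}
\begin{proof}
	The upper bounds are those of Theorem~\ref{thm:notch}.
	The set $R$ is the union of the convex sets $C\cap\{\dual{a_i}\cdot<0\}$,
	so every point of $C\cap\interior(-K)$ is a center.
	By Lemma~\ref{lem:admissible}, $(0,\nu)$ is admissible for every unit vector $\nu\in\interior K$,
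	and $\FF(R)\ne\emptyset$ by Lemma~\ref{lem:filling}.
	The graph function is convex and positively homogeneous.
	Hence, \eqref{eq:polygon} applies to every polygonal path in $\partial K$ whose projection along $\nu$ runs injectively through a segment.

	Let $m:=\min\{k,n-1\}$ and choose $b_1,\dots,b_k$ with $\dual{a_i}{b_j}=\delta_{ij}$.
	Let $\tau$ be a unit vector orthogonal to all $a_i$ if $k<n$, and $\tau:=b_n/\norm{b_n}$ if $k=n$.
	For $\theta\in(0,1)$, set $t_0:=0$ and $t_i:=t_{i-1}+\theta^i$,
	and let $\omega_i$ be the affine function with $\omega_i(t_{i-1})=i-1$ and $\omega_i(t_i)=i$.
	The slopes increase, so $\omega:=\max_{1\le i\le m}\omega_i$ equals $\omega_i$ on $[t_{i-1},t_i]$.
	For $\varepsilon>0$, define
	\[
		\nu_0:=\tau+\varepsilon\sum_{i=1}^mb_i\in\interior K,\qquad
		p(t):=\omega(t)\nu_0-\varepsilon\sum_{i=1}^m\omega_i(t)b_i,\quad t\in[0,t_m].
	\]
	We have $\dual{a_i}{p(t)}=\varepsilon(\omega(t)-\omega_i(t))$ for $i\le m$, and $\dual{a_n}{p(t)}\ge0$ if $k=n$.
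	Thus, $p(t)\in\partial K$.
	The projection of $p(t)$ along $\nu_0$ is affine in $t$, and it is not constant since $\tau,b_1,\dots,b_m$ are linearly independent.
	Therefore, $\ell_j/\ell_i=\theta^{j-i}$.
	As $\varepsilon\searrow0$, the vertices $p(t_i)$ tend to $i\tau$, and \eqref{eq:polygon} yields
	\[
		\kappa(R)\ge\frac{m^2}{m\,(1+2\theta/(1-\theta))}.
	\]
	With $\theta\searrow0$, we get $\kappa(R)\ge m$. This proves (i), (ii) and $\kappa(R)\ge1$ in (iii).

	For $n=2$, let $q$ and $p$ be the unit vectors on the two edges of $K$, and use the path from $q$ via $0$ to $p$.
	As $\nu\to p$, we have $\ell_2/\ell_1\to0$, so that $\kappa(R)\ge\frac12\norm{p-q}^2=1-\cos\alpha$.
\end{proof}

\begin{example}\label{ex:shapes}
	The L-shaped domain $(-1,1)^2\setminus[0,1)^2$ has $\kappa=1$.
	Hence, every function with this range satisfies \eqref{eq:interpolation}
	and has a convex extension to $\R^2$ with the same constant $L$.
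	The Fichera corner $(-1,1)^3\setminus[0,1)^3$ and the product of the L-shaped domain with $(-1,1)$ both have $\kappa=2$.
	For a disc with a sector removed, $\kappa$ equals $1$ up to $\alpha=\pi/2$
	and then increases towards $2$, although the set approaches a convex half-disc.
	In $\R^{k+1}$, an arbitrarily small and shallow notch with $k$ facets in a ball gives $\kappa=k$.
	In particular, Theorem~\ref{thm:union} is sharp for every $k$.
\end{example}

The next theorem is a converse to Lemma~\ref{lem:WW} for three classes of ranges.
We call a star domain $R$ \emph{piecewise $C^2$} if there is a closed set $\Sigma\subset\partial R$
of vanishing $(n-2)$-dimensional Hausdorff measure such that, near every point of $\partial R\setminus\Sigma$,
the set $R$ is a $C^2$ domain, or the union or the intersection of two $C^2$ domains whose boundaries cross transversally at this point.
This includes all polyhedral star domains.

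\begin{theorem}\label{thm:converse}
	Let $R\subset\R^n$ be bounded, open and not convex.
	In each of the following cases, some $f\in\FF(R)$ violates \eqref{eq:interpolation} with $L=1$.
	\begin{enumerate}
		\item $R$ is of class $C^2$, and $R$ is a star domain or $\FF(R)$ contains a strongly convex function.
		\item $n\ge3$ and $R$ is a piecewise $C^2$ star domain.
		\item $R=C\setminus K$ is a star domain, where $C$ is bounded, open and convex and $K$ is closed and convex,
		unless $n=2$ and $K$ coincides in $C$ with a sector with vertex in $C$ and angle at most $\pi/2$.
	\end{enumerate}
\end{theorem}
\begin{proof}
	We have to show $\kappa(R)>1$.

	(i): A connected $C^2$ domain with nonnegative principal curvatures is convex.
	Thus, some principal curvature is negative on a nonempty open subset of $\partial R$.
	Lemma~\ref{lem:admissible} provides an admissible pair there.
	Its graph function is of class $C^2$, and $\dual{\phi''(0)e}e>0$ for some unit vector $e$.
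	Replacing $e$ by $-e$ if necessary, we have $\dual{\phi'(0)}e\ge0$.
	Assumption (i) of Theorem~\ref{thm:lower} holds for large $A$, and \eqref{eq:strict} applies to $[0,\ell e]$ for small $\ell$.

	(ii): Suppose that $\kappa(R)\le1$.
	By the argument for (i), the principal curvatures are nonnegative wherever $\partial R$ is of class $C^2$.
	Assume that $R$ is a transversal union of two $C^2$ domains near $z$.
	The intersection of their boundaries has dimension $n-2\ge1$.
	Since the centers form an open set, we can choose a center $a$ such that $z-a$ is not orthogonal to this intersection at $z$.
	The corresponding graph function is $\phi=\max\{\phi_1,\phi_2\}$ with $C^2$ functions $\phi_i$ and $\phi_1'(0)\ne\phi_2'(0)$,
	and $\dual{\phi_1'(0)}{e_0}=\dual{\phi_2'(0)}{e_0}>0$ for some unit vector $e_0$.
	For a suitable $e$ near $e_0$, these two slopes are positive and different.
	Theorem~\ref{thm:lower}~(ii) and \eqref{eq:strict} on $[-e,e]$ give a contradiction.

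	Near a transversal intersection, $\phi$ is a minimum of two $C^2$ functions
	and its Hessian is negative semidefinite almost everywhere, so $\phi$ is concave.
	Hence, $R$ is convex near every point of $\partial R\setminus\Sigma$.
	We move a center to the origin and consider the gauge of $R$, which is continuous.
	The local supporting hyperplanes of $R$ provide it with an exact local linear minorant
	at every point outside the closed cone generated by $\Sigma$.
	This cone has vanishing $(n-1)$-dimensional Hausdorff measure, so almost every line of any given direction misses it.
	The gauge is convex on these lines, and by continuity on $\R^n$.
	Thus, $R$ is convex, a contradiction.

	(iii): Suppose that $\kappa(R)\le1$ and fix a center $a$.
	The set $\Gamma:=C\cap\partial K=C\cap\partial R$ is connected,
	being the image of $C\cap K$ under the radial projection from $a$ onto $\partial R$.
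	Call $z\in\Gamma$ flat if $K$ is a half-space near $z$.
	Let $z$ be not flat. The graph function $\phi$ for the direction $z-a$ is convex and not affine on any neighborhood of $0$.

	Assume that $0\notin\partial\phi(0)$.
	Then there is a basis of $\R^{n-1}$ consisting of unit vectors $e$
	such that $\dual\zeta e>0$ for all subgradients $\zeta$ at points near $0$.
	A convex function which is affine in each direction of a basis is affine.
	Hence, arbitrarily close to $0$, there are segments in one of these directions on which $\phi$ is not affine.
	Theorem~\ref{thm:lower}~(i) and \eqref{eq:strict} give a contradiction.
	Therefore, $0\in\partial\phi(0)$, which means that $z$ is the projection of $a$ onto $K$.

	It follows that at most one point of $\Gamma$ is not flat.
	If there is such a point, then $\phi$ is locally affine on a punctured ball in $\R^{n-1}$ without being affine, which forces $n=2$.
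	Since $\Gamma$ is connected, it lies in the boundary of a set $K'\supset K$
	which is a half-space or, for $n=2$, a sector with vertex in $C$.
	The connected set $C\cap\interior K'$ meets $K$ and misses $\partial K$, so $R=C\setminus K'$.
	As $R$ is not convex, $K'$ is a sector, and its angle is at most $\pi/2$ by Theorem~\ref{thm:exact}.
	This is the excluded case.
\end{proof}

By Lemma~\ref{lem:closure}, a range which is dense in $\R^n$ implies \eqref{eq:interpolation}.
In infinite dimensions, the range in Lemma~\ref{lem:WW} cannot be replaced by its closure, even at the expense of a constant.

\begin{example}\label{ex:dense}
	Let $\Lambda\ge1$. By Theorem~\ref{thm:exact}, there are $n$, a convex function $f_0$ with $1$-Lipschitz derivative
	on an open and convex set $O_0\subset\R^n$ and $x,y\in O_0$ with $\norm{f_0'(y)-f_0'(x)}^2>4\Lambda D_{f_0}(y,x)$.
	We identify $\R^n$ with the span of $e_1,\dots,e_n$ in $\ell^2$ and denote the orthogonal projection onto it by $P$.
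	Let $(h_j)_{j>n}$ be dense in $\ell^2$, with $h_j\in\operatorname{span}\{e_1,\dots,e_j\}$ and $\dual{h_j}{e_j}>0$.

	Inductively, choose $c_j$ such that $l_j:=\dual{h_j}\cdot-c_j$ is negative at $x$, at $y$ and at all $\zeta_i$, $i<j$.
	Then choose $t_j$ such that $l_j$ exceeds $0$ and all $l_i$, $i<j$, at $\zeta_j:=x-h_j+t_je_j$.
	This is possible because the values $l_i(\zeta_j)$, $i<j$, do not depend on $t_j$.
	The proper, convex and lower semicontinuous function $\Phi:=\max\{0,\sup_jl_j\}$ vanishes at $x$ and $y$,
	and $h_j\in\partial\Phi(\zeta_j)$.
	Its Moreau envelope $g$ has a $1$-Lipschitz derivative with $g'(x+t_je_j)=h_j$, and $g$ and $g'$ vanish at $x$ and $y$.

	Thus, $f:=\frac12(f_0\circ P+g)$ is convex on $P^{-1}(O_0)$ with $1$-Lipschitz derivative.
	Its range contains the dense sequence $\frac12(f_0'(x)+h_j)$, but $\norm{f'(y)-f'(x)}^2>2\Lambda D_f(y,x)$.
\end{example}

\begin{remark}\leavevmode
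	\begin{enumerate}
		\item We have not classified all ranges with $\kappa(R)\le1$.
		In particular, we do not know whether a nonconvex open range in dimension $n\ge3$ can have this property
		if no further assumptions are made.
		\item For $k=n\ge3$ and normals which are not orthogonal, Theorem~\ref{thm:exact} only locates $\kappa(R)$ in $[n-1,n-\lambda_0]$.
	\end{enumerate}
\end{remark}

\end{document}
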